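# REACHABLE STATES OF MODEL SWITCHING FOR GAS NETWORKS NEAR REST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gas networks in which every pipe may be switched between a dynamic model and a nearly stationary one, obtained by multiplying the time derivatives by a fixed factor $\bar\varepsilon\in(0,1)$. We ask which states the switching alone can produce. For connected horizontal networks without boundary flows, linearized at a rest state, we show that every non-stationary state can be steered arbitrarily close to every state if and only if the network has at least three nodes and contains a branching or an active compressor. In this case switching approximates, in the strong operator topology, every bounded linear operator that fixes the stationary states. The duration and the number of switches are not restricted. For the model with quadratic friction, we show that the rest state is stable in the maximum norm under arbitrary switching if and only if there is neither a branching nor an active compressor.

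**Keywords.** Gas Networks, Model Adaptivity, Switching Systems, Bilinear Control, Metric Graphs

## 1. Introduction

Transient simulations of large gas networks are expensive, and many pipes are close to a stationary regime most of the time. This suggests choosing the model separately for each pipe and each instant. Rüffler, Mehrmann and Hante [21] pose this choice as an optimal switching problem. In their formulation both time derivatives in the semilinear gas equations carry a factor $\varepsilon$. It equals $1$ for the fine model and a small $\bar\varepsilon>0$ for the coarse one, which stands in for the stationary equations.

The choice of the model is meant to affect the cost of a simulation much more than its outcome. However, a pipe in the coarse mode is simply a pipe whose clock runs faster, so a switching signal is a control acting on the relative timing of the pipes. We ask how much this control can do. Which states can be produced by doing nothing but switching models?

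The literature on switched hyperbolic systems is mostly concerned with stability. Sufficient conditions for stability under switching are given in [2, 20], and [2] shows that switching among stable modes may destabilize. Networks with fixed speeds and time-dependent coupling conditions are studied in [5, 10]. These works do not describe reachable sets.

Our question is closer to bilinear control [3]. The strongest results for wave equations that we know of are [6, 19]. They give approximate controllability of single states on tori, in several cases in optimal time, using potentials of unrestricted size. For Schrödinger equations there are controllability results using potentials [8], also on graphs [11], and using moving boundaries [4, 12]. In model switching, by contrast, the control multiplies the principal part, takes only two values, and preserves no norm. We are not aware of an earlier controllability result for waves on networks in which only the speeds of the edges are controlled.

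We give a necessary and sufficient condition on the network for approximate controllability of the linearization at a rest state. It is independent of the pipe lengths and of $\bar\varepsilon$, and it holds for the test network of [21]. When it holds, we determine the strong closure of the set of all evolution operators. As a consequence, using the fine model for a total time $O(\bar\varepsilon)$ suffices to bring a given non-stationary state close to any prescribed stationary state. For the model with friction we characterize the networks whose rest state is stable in the maximum norm under arbitrary switching.

Several of our tools are borrowed. Relaxation and recurrence are standard in geometric control [16]. Resonant averaging is taken from quantum control [8, 9], and the scattering description of metric graphs from [18]. The idea that one transvection and irreducibility force a group to be large is classical in finite dimensions [19]. Generic simplicity of the spectrum of a metric graph is known [7, 14], see also [1]. We need a non-resonance property that does not follow from simplicity, and we prove it here.

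Section 2 contains the model and the results. Section 3 sets up the semigroups, and Section 4 constructs one transvection by resonance. Section 5 proves the reachability results, and Section 6 treats friction. We conclude in Section 7.

## 2. Gas network modeling

**2.1. Switched pipe models.** Let $G=(V,E)$ be a finite connected graph with edges $e_1,\dots,e_n$ and without self-loops. Parallel edges are allowed. On the horizontal pipe $e_j$ of length $L_j$, the density $\varrho^j$ and the flux $q^j$ satisfy
$$
\varepsilon_j(t)\,\partial_t\varrho^j+\partial_xq^j=0,\qquad 
\varepsilon_j(t)\,\partial_tq^j+c^2\partial_x\varrho^j=-\theta\,\frac{q^j|q^j|}{\varrho^j}, \tag{1}
$$
where $c,\theta>0$ and $\varepsilon_j(t)\in\{1,\bar\varepsilon\}$. At each node the fluxes balance, and the densities of the incident pipes agree after multiplication by given positive factors. These factors are equal at a junction and encode the compression ratio at a compressor. This is system (7), (8) of [21] without slopes and boundary flows.

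**2.2. Rest states and scattering nodes.** Throughout we assume that there is a *rest state*: constant densities $w_j>0$ that satisfy the node conditions, together with zero flux. This means that the compression ratios multiply to one around every cycle. It holds, for instance, if no compressor lies on a cycle. Put
$$
p^j=\frac{\varrho^j}{w_j}-1,\qquad u^j=\frac{q^j}{c\,w_j},\qquad \ell_j=\frac{L_j}{c},\qquad a_j=\frac1{\varepsilon_j},\qquad \kappa=\frac1{\bar\varepsilon}>1,
$$
and replace $x$ by $x/c$. For $z=(p,u)$, system (1) becomes
$$
\dot z=a(t)\big(Az+F(z)\big),\qquad Az=-(\partial_xu,\partial_xp),\qquad F(z)=\Big(0,-c\theta\frac{u|u|}{1+p}\Big), \tag{2}
$$
where $a$ acts on pipe $e_j$ as multiplication by $a_j$. The state space is $Z=\prod_jL^2((0,\ell_j),\mathbb R^2)$ with the Hilbert norm
$$
\|z\|^2=\sum_jw_j\int_0^{\ell_j}(p^j)^2+(u^j)^2\,dx .
$$
We also use $\|z\|_\infty=\operatorname{ess\,sup}(|p|+|u|)$. The domain $D$ of $A$ consists of the edgewise $H^1$ states for which, at each node, $p$ is continuous and the fluxes $w_ju^j$ balance. It carries the graph norm.

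The linearization of (2) at rest is the frictionless system
$$
\dot z=a(t)Az. \tag{3}
$$
Its *stationary states* form the finite-dimensional space $N=\ker A$. They consist of a constant $p$ and a circulation.

We call a node *scattering* if it has degree at least three (a branching), or if it has degree two and its pipes have different weights $w_j$ (an active compressor).

**2.3. The reachability problem.** A *switching signal* is a function $a:[0,T]\to\{1,\kappa\}^n$ with finitely many jumps. Its duration $T$ is arbitrary. Let $\mathcal U\subset L(Z)$ be the set of the operators $z(0)\mapsto z(T)$ of (3) for all switching signals, and let $\overline{\mathcal U}$ be its closure in the strong operator topology. Every element of $\overline{\mathcal U}$ fixes $N$ pointwise. On most networks this is the only restriction.

**Theorem 2.1.** *For every $\bar\varepsilon\in(0,1)$ the following are equivalent.*

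(i) *The network has a scattering node and $|V|\ge3$.*

(ii) *For every $z_0\in Z\setminus N$, the set $\mathcal Uz_0$ is dense in $Z$.*

(iii) $\overline{\mathcal U}=\{B\in L(Z): Bz=z\text{ for all }z\in N\}$.

By (iii), one signal can steer finitely many states, linearly independent modulo $N$, close to independently prescribed targets. The effect persists when the fine model is hardly used.

**Corollary 2.2.** *Assume* (i), *and let $z_0\in Z\setminus N$, $z_1\in Z$ and $\eta>0$. There is $C>0$ with the following property. For every $\bar\varepsilon\le1/2$ there is a signal that uses the coarse model on all pipes for $t\ge C\bar\varepsilon$, such that the solution of* (3) *with $z(0)=z_0$ satisfies $\|z(C\bar\varepsilon)-z_1\|<\eta$. If $z_1\in N$, then $\|z(t)-z_1\|<\eta$ for all $t\ge C\bar\varepsilon$.*

For the model with friction we prove the following.

**Theorem 2.3.** *Fix $\bar\varepsilon\in(0,1)$ and consider mild solutions of* (2).

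(a) *If there is no scattering node and $\|z(0)\|_\infty<1$, then the solution exists for every switching signal, and $\|z(t)\|_\infty\le\|z(0)\|_\infty$.*

(b) *If there is a scattering node, then there are $\gamma,C>0$ with the following property. For every $\delta\in(0,1)$ there are a smooth state $z(0)\in D$ with $\|z(0)\|_\infty\le\delta$ and a switching signal such that $\|z(t)\|_\infty\ge\gamma$ for some $t\le C\log(1/\delta)$.*

(c) *Assume* (i). *Let $z_0\notin N$ be bounded, $z_1\in Z$ and $\eta>0$. There is a switching signal, of duration $T$ say, such that for all small $\delta>0$ the solution with $z(0)=\delta z_0$ satisfies $\|z(T)-\delta z_1\|<\eta\delta$.*

The network in [21, Section 5] starts from a rest state and has a compressor with ratio $1.3$. With its boundary flows set to zero, it satisfies our assumptions and (i).

## 3. Semigroup formulation and relaxed switching

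The operator $A$ is skew-adjoint and has compact resolvent. For constant $a\in(0,\infty)^n$, the same holds for $aA$ on $D$ with respect to $\langle z,y\rangle_a=\langle a^{-1}z,y\rangle$. Hence the group $e^{taA}$ preserves the quadratic forms
$$
\langle a^{-1}z,z\rangle\qquad\text{and}\qquad\langle aAz,Az\rangle . \tag{4}
$$
It also preserves the bilinear form
$$
\Omega(f,z)=\langle Af,z\rangle=\langle aAf,z\rangle_a,\qquad f\in D,\ z\in Z,
$$
which is antisymmetric on $D$ and does not depend on $a$.

Each pipe gives two directed pipes, called *bonds*. The Riemann invariant $r_b=p\pm u$ travels along the bond $b$ with speed $a_b$, and we parametrize $b$ in the direction of travel. Let $w(v)$ be the sum of the weights of the pipes at $v$. The node conditions read $r_{b'}(0)=\sum_bS_{b'b}\,r_b(\ell_b)$. If $b$ ends at the node $v$ where $b'$ starts, then
$$
S_{b'b}=\frac{2w_b}{w(v)}-\begin{cases}1,&b'\text{ is the reverse of }b,\\0,&\text{otherwise,}\end{cases}
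$$
and all other entries vanish. The matrix $S$ is orthogonal with respect to the weights $w_b$. If there is no scattering node, it is a permutation matrix.

Let $a(t)\in[1,\kappa]^n$ be piecewise constant, with clocks $\tau_b(t)=\int_0^ta_b$. For $t\le t_0=\min_j\ell_j/\kappa$, the solution of (3) is
$$
r_b(t,x)=\begin{cases}r_b(0,x-\tau_b(t)),&x>\tau_b(t),\\[2pt]
\sum_{b'}S_{bb'}\,r_{b'}\Big(0,\ \ell_{b'}-\tau_{b'}\big(\tau_b^{-1}(\tau_b(t)-x)\big)\Big),&x<\tau_b(t).\end{cases} \tag{5}
$$
Since multiplication is separately strongly continuous, $\overline{\mathcal U}$ is a semigroup.

**Lemma 3.1.** *Let $a\in[1,\kappa]^n$. For $t\ge0$, the operator $e^{taA}$ is a strong limit of evolution operators of switching signals of duration $t$. Moreover, $e^{taA}\in\overline{\mathcal U}$ for all $t\in\mathbb R$.*

*Proof.* For the first claim it suffices to consider $t\le t_0$. Choose switching signals whose clocks converge uniformly to those of $a$. The changes of variable in (5) are bi-Lipschitz with constant $\kappa$, so the evolution operators are uniformly bounded on $Z$. For edgewise continuous data, (5) converges boundedly almost everywhere. Strong convergence follows by density.

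The operator $aA$ has a complete orthogonal system of eigenvectors. By Dirichlet's approximation theorem, there are $t_k\to\infty$ with $e^{t_kaA}\to I$ strongly. Thus $e^{(t_k-t)aA}\to e^{-taA}$ strongly. □

We call the lengths $\ell_j/a_j$ with $a\in(1,\kappa)^n$ *admissible*. They form an open box. The substitution $x\mapsto x/a_j$ turns $aA$ into the operator $A$ of the network with these lengths. It preserves $N$ and $\Omega$, and it preserves $Z$ and $D$ up to equivalent norms. We may therefore work with any admissible lengths, knowing that
$$
e^{taA}\in\overline{\mathcal U}\quad\text{for all }t\in\mathbb R\text{ and all }a\text{ near }(1,\dots,1). \tag{6}
$$

Define
$$
\mathfrak g=\{K\in L(Z): e^{tK}\in\overline{\mathcal U}\text{ for all }t\in\mathbb R\}.
$$
By the Lie product and commutator formulas for bounded operators, $\mathfrak g$ is a norm-closed Lie algebra. It is invariant under conjugation by the groups (6). For $f,g\in D$ put
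$$
(f\odot g)z=\Omega(f,z)\,g+\Omega(g,z)\,f .
$$
If $\Omega(f,g)=0$, then $(f\odot g)^2=0$. The maps $e^{tf\odot f}=I+t\,f\odot f$ are the *transvections* along $f$. For $U=e^{taA}$, direct computation gives
$$
U(f\odot g)U^{-1}=Uf\odot Ug,\qquad [f\odot f,g\odot g]=4\,\Omega(f,g)\,f\odot g, \tag{7}
$$
$$
[f\odot g,f\odot g']=\Omega(g,g')\,f\odot f\qquad\text{if }\Omega(f,g)=\Omega(f,g')=0. \tag{8}
$$

## 4. Resonant switching

We complexify $Z$ when speaking of eigenvectors, with the inner product linear in its first argument. We call $\lambda\in\mathbb R$ a *frequency* if $i\lambda$ is an eigenvalue of $A$, and write $\Pi_\lambda$ for the orthogonal eigenprojection. The set of frequencies is symmetric about zero. In this section the lengths are admissible, and $P$ denotes multiplication by the indicator function of a union of pipes.

**4.1. Averaging.** A weak periodic modulation of the speeds couples only resonant frequencies.

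**Lemma 4.1.** *Let $\nu>0$, and suppose that only finitely many pairs of frequencies satisfy $\lambda-\lambda'=\nu$. Then*
$$
K_\nu=\frac12\sum_{|\lambda-\lambda'|=\nu}\Pi_\lambda PA\,\Pi_{\lambda'}\in\mathfrak g .
$$

*Proof.* The operator $K_\nu$ is real and has finite rank. Fix $h\in\mathbb R$. For small $\delta>0$ put $m_\delta(t)=\cos(\nu\delta\lfloor t/\delta\rfloor)$, and solve (3) on $[0,1/\delta]$ with $a(t)=I+\delta h\,m_\delta(t)P$ and $z(0)=z_0\in D$.

The total variation of $\log a_j$ on this interval is bounded independently of $\delta$. The forms (4) are constant between jumps, and a jump increases them at most by the factor $\exp\max_j|\Delta\log a_j|$. Hence $\|z(t)\|\le C\|z_0\|$ and $\|Az(t)\|\le C\|Az_0\|$, uniformly in $\delta$.

The function $\zeta_\delta(\tau)=e^{-\tau A/\delta}z(\tau/\delta)$, $\tau\in[0,1]$, is therefore bounded in $D$. Its derivative
$$
\zeta_\delta'=h\,m_\delta(\tau/\delta)\,e^{-\tau A/\delta}PA\,e^{\tau A/\delta}\zeta_\delta
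$$
is bounded in $Z$. By the Arzelà–Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which $\zeta_\delta\to\zeta$ in $C([0,1],Z)$. For a fixed frequency $\lambda$,
$$
\Pi_\lambda\zeta_\delta'=h\sum_{\lambda'}m_\delta(\tau/\delta)\,e^{i(\lambda'-\lambda)\tau/\delta}\,\Pi_\lambda PA\,\Pi_{\lambda'}\zeta_\delta .
$$
Since $\Pi_\lambda P$ has finite rank and $A\zeta_\delta$ is bounded, the tails of this series are small uniformly in $\tau$ and $\delta$. The scalar factor converges weak-$*$ in $L^\infty(0,1)$ to $1/2$ if $|\lambda-\lambda'|=\nu$, and to $0$ otherwise. Integrating and passing to the limit gives $\zeta(\tau)=e^{\tau hK_\nu}z_0$.

The operators $z_0\mapsto\zeta_\delta(1)$ belong to $\overline{\mathcal U}$ by (6) and are uniformly bounded. They therefore converge strongly to $e^{hK_\nu}$. □

**4.2. An isolated resonance.** We next choose lengths for which $K_\nu$ can be computed. The second alternative below is needed: for two rings of equal weight that share one node, the spectrum is a union of arithmetic progressions for all lengths.

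**Proposition 4.2.** *Suppose that there is a scattering node. Then there are admissible lengths and a projection $P$ such that one of the following holds.*

(I) *There is a simple frequency $\omega>0$, with eigenvector $\varphi$, such that $\langle P\varphi,\bar\varphi\rangle\ne0$. The only pair of frequencies with difference $2\omega$ is $(\omega,-\omega)$.*

(II) *There are simple frequencies $0<\omega<\omega'$, with eigenvectors $\varphi,\varphi'$, such that $\langle P\varphi,\varphi'\rangle\neq0$ and $\langle P\varphi,\bar\varphi'\rangle\ne0$. The only pairs of frequencies with difference $\omega'\pm\omega$ are $(\omega',\mp\omega)$ and $(\pm\omega,-\omega')$.*

*Proof. Step 1: a chain of minimal weight.* Take a pipe of minimal weight $w_*$ and extend it in both directions through non-scattering nodes of degree two. This gives a chain of pipes of weight $w_*$. Its ends $v_1,v_2$ are leaves or scattering nodes. At least one is scattering, since $G$ is connected and has a scattering node. We call the chain *open* if $v_1\ne v_2$ and *closed* otherwise.

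For the spectrum of $A$, the chain is a single interval $[0,\sigma]$. The remaining pipes form the *exterior*. We fix admissible lengths there and let $\sigma$ vary in $(0,\infty)$. The admissible values of $\sigma$ form an open interval. Put
$$
\beta_1=\frac1{w_*}\sum_{\rm ext}w_j\ell_j>0 .
$$

*Step 2: the response of the exterior.* For $s\ne0$, the equation $Az=sz$ means $p''=s^2p$ and $u=-p'/s$. Solve $p''=s^2p$ on the exterior, with prescribed values $g$ at the ends of the chain, and with continuity and balance of the weighted derivatives at all other nodes. This Dirichlet problem is uniquely solvable unless $s\in i\Delta$, where $\Delta\subset\mathbb R\setminus\{0\}$ is discrete and independent of $\sigma$.

Let $\Lambda(s)$ be the Dirichlet-to-Neumann matrix, so that $\Lambda(s)g/s$ is the vector of fluxes into the exterior. It is even and meromorphic in $s$, and Green's formula gives
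$$
\langle\Lambda(s)g,g\rangle=\sum_{\rm ext}w_j\int_0^{\ell_j}|p'|^2+s^2|p|^2\,dx . \tag{9}
$$
For real $s$, the solution minimizes the right-hand side among continuous functions with values $g$.

Put $Y=\Lambda/(w_*s)$ for an open chain and $Y=\Lambda/(2w_*s)$ for a closed one, and let $R=(I-Y)(I+Y)^{-1}$. By (9), $R(s)$ is a contraction for $\operatorname{Re}s>0$ and is unitary on the imaginary axis outside a discrete set. Being meromorphic, it extends analytically across the whole imaginary axis. Also $R(\bar s)=\overline{R(s)}$.

Let $r^{\rm in},r^{\rm out}\in\mathbb C^2$ be the Riemann invariants of the chain arriving at and leaving its two ends. At these ends $p=(r^{\rm in}+r^{\rm out})/2$, and the fluxes out of the chain are $w_*(r^{\rm in}-r^{\rm out})/2$. Transport along the chain gives $r^{\rm in}=e^{-s\sigma}Xr^{\rm out}$, where $X$ exchanges the two components.

*Step 3: the frequency branches.* We claim that there is a set $\Psi$ of one or two odd, nondecreasing, real-analytic functions, independent of $\sigma$, with the following property. The frequencies outside $\Delta\cup\{0\}$ are, with multiplicity, the solutions outside this set of
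$$
\sigma\lambda+\psi(\lambda)=2\pi k,\qquad\psi\in\Psi. \tag{10}
$$
If $|\Psi|=1$, then $k$ runs through $\frac12\mathbb Z$. If $|\Psi|=2$, then $k$ runs through $\mathbb Z$, and the two functions have different slopes at zero.

For a closed chain, split $r^{\rm out}$ into its odd and even parts under $X$. The odd part is fixed by $e^{-s\sigma}$, and the even part by $e^{-s\sigma}R(s)$. By (9), $R(s)=1-\beta_1s+O(s^2)$. So we take $\Psi=\{0,\psi\}$, where $R(i\lambda)=e^{-i\psi(\lambda)}$, $\psi(0)=0$ and $\psi'(0)=\beta_1$.

For an open chain, the eigenvalue equation is $r^{\rm out}=e^{-s\sigma}R(s)Xr^{\rm out}$. The eigenvalues and eigenvectors of a real-analytic family of unitary matrices can be chosen real-analytic [17, Chapter II, §§1.6 and 6]. There are two cases.

If $v_1$ and $v_2$ are not connected in the exterior, then $R$ is diagonal and $R(0)=I$. The eigenvalues of $R(i\lambda)X$ are $\pm e^{-i\psi(\lambda)}$ with $\psi(0)=0$, and we take $\Psi=\{\psi\}$.

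Otherwise $\langle\Lambda(0)g,g\rangle=w_*|g_1-g_2|^2/\beta_2$ for some $\beta_2>0$. In the basis $(1,\pm1)/\sqrt2$, formula (9) gives
$$
Y=\begin{bmatrix}\beta_1s/2+O(s^3)&O(s)\\O(s)&2/(\beta_2s)+O(s)\end{bmatrix},\qquad 
RX=I-s\begin{bmatrix}\beta_1&0\\0&\beta_2\end{bmatrix}+O(s^2).
$$
We let $\Psi$ consist of the two functions $\psi$ with $\psi(0)=0$ for which $e^{-i\psi(\lambda)}$ are the eigenvalues of $R(i\lambda)X$. Their slopes are $\beta_1$ and $\beta_2$. The Cauchy–Schwarz inequality along a simple exterior path from $v_1$ to $v_2$, together with the minimality of $w_*$, gives
$$
\beta_2\le\sum_{\rm path}\frac{w_*}{w_j}\ell_j\le\sum_{\rm path}\frac{w_j}{w_*}\ell_j\le\beta_1 .
$$
Equality would make $G$ a ring of constant weight, which has no scattering node. So $\beta_2<\beta_1$.

In all cases, contractivity of $R$ for $\operatorname{Re}s>0$ gives $\psi'\ge0$. The symmetry $R(\bar s)=\overline{R(s)}$ shows that $-\psi(-\,\cdot)\in\Psi$. Since the slopes distinguish the elements of $\Psi$, each $\psi$ is odd. This proves the claim. We also note that in both open cases the analytic eigenvectors at $\lambda=0$ are multiples of $(1,\pm1)$.

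Equation (10) has a unique solution $\lambda_{\psi,k}(\sigma)$, which is real-analytic on $(0,\infty)$. With $\beta=\psi'(0)$, we have
$$
\lambda_{\psi,k}=2\pi k\,(\sigma^{-1}-\beta\sigma^{-2})+O(\sigma^{-3})\qquad(\sigma\to\infty). \tag{11}
$$
If $\psi$ is not linear, write $\psi(\lambda)=\beta\lambda+\chi\lambda^m+O(\lambda^{m+2})$ with $\chi\ne0$ and $m\ge3$ odd. Then, more precisely,
$$
\lambda_{\psi,k}=\frac{2\pi k}{\sigma+\beta}-\frac{\chi(2\pi k)^m}{\sigma^{m+1}}+O(\sigma^{-m-2}). \tag{12}
$$

Every frequency is the value of a branch $\lambda_{\psi,k}$ or of a constant from $\Delta$. These are countably many analytic functions of $\sigma$. After discarding countably many $\sigma$, a linear relation with integer coefficients among them holds at $\sigma$ only if it holds identically. In particular, by (11), each $\lambda_{\psi,1}(\sigma)$ is then a simple frequency.

We shall consider identities $\lambda-\lambda'\equiv\nu$, where $\nu(\sigma)>0$ and $\nu(\sigma)\to0$ as $\sigma\to\infty$. All branches tend to zero and $0\notin\Delta$, so neither $\lambda$ nor $\lambda'$ can be a constant from $\Delta$.

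*Step 4: an open chain gives* (I). As $s\to+\infty$, the minimum of $\int|p'|^2+s^2|p|^2$ on a pipe with end values $p_0,p_1$ is $s(|p_0|^2+|p_1|^2)(1+o(1))$. By (9), $Y(s)$ therefore tends to the diagonal matrix with entries $w(v_i)/w_*-1$. Hence
$$
\det R(s)\to\prod_{i=1,2}\Big(\frac{2w_*}{w(v_i)}-1\Big).
$$
A leaf contributes the factor $1$. A scattering end contributes a factor in $(-1,0)$, since $w_*$ is minimal. So the limit has modulus in $(0,1)$. If all $\psi\in\Psi$ were linear, analytic continuation would give $\det R(s)=\pm e^{-\beta_0s}$ with $\beta_0\geq 0$, a contradiction.

Choose a nonlinear $\psi\in\Psi$, with slope $\beta$, and put $\omega=\lambda_{\psi,1}$. Suppose that $\lambda_{\psi_1,k}-\lambda_{\psi_2,l}\equiv2\omega$, where $\psi_1,\psi_2\in\Psi$ have slopes $\beta',\beta''$. By (11),
$$
k-l=2,\qquad k(\beta'-\beta)=l(\beta''-\beta).
$$
If both $\psi_1$ and $\psi_2$ differ from $\psi$, this gives $k=l$, which is impossible. If exactly one differs from $\psi$, its index is zero, and the zero branch also belongs to $\psi$. So we may take $\psi_1=\psi_2=\psi$.

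Now (12) gives $k^m-l^m=2$. The polynomial $(t+1)^m-(t-1)^m$ is even and nonconstant, has nonnegative coefficients, and equals $2$ at $t=0$. It takes this value at no other real point. Thus $(k,l)=(1,-1)$.

Let $P$ be the indicator of the chain. Then
$$
\langle P\varphi,\bar\varphi\rangle=\frac{w_*}2\Big((r_1^{\rm out})^2+(r_2^{\rm out})^2\Big)\frac{1-e^{-2i\omega\sigma}}{2i\omega}.
$$
With the analytic choice of $r^{\rm out}$, this is analytic in $\sigma$. It is nonzero for large $\sigma$, because $r^{\rm out}$ tends to a nonzero multiple of $(1,\pm1)$ and $e^{-2i\omega\sigma}=e^{2i\psi(\omega)}\ne1$. So (I) holds for all but countably many $\sigma$, and hence for an admissible one.

*Step 5: a closed chain gives* (II). Put $\omega=\lambda_{\psi,1}$ and $\omega'=\lambda_{0,1}=2\pi/\sigma>\omega$. Suppose that $\lambda_{\iota\psi,k}-\lambda_{\iota'\psi,l}\equiv\omega'\pm\omega$ with $\iota,\iota'\in\{0,1\}$. By (11),
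$$
k-l=1\pm1,\qquad \iota k-\iota'l=\pm1 .
$$
There is no solution with $\iota=\iota'$. The two other choices give exactly the pairs listed in (II).

Fix an admissible $\sigma$ outside the discarded set. On the chain, $\varphi$ has $p\pm u=e^{\mp i\omega(x-\sigma/2)}$, and $\varphi'$ has $p\pm u=\pm e^{\mp i\omega'x}$. Let $P$ be the indicator of the first pipe $[0,y]$ of the chain. Up to nonzero factors, the two inner products in (II) are
$$
\int_0^y\sin\big(\omega'x\mp\omega(x-\sigma/2)\big)\,dx .
$$
They vanish only for a discrete set of $y$. Since $G$ has no self-loops, the chain has at least two pipes. So $y$ can be varied in an open interval while $\sigma$ stays fixed and the lengths stay admissible. □

**4.3. A first transvection.** Fix the lengths from Proposition 4.2, and let $M=\{\operatorname{Re}(\xi\varphi):\xi\in\mathbb C\}$. The form $\Omega$ does not vanish on this plane.

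**Lemma 4.3.** *If there is a scattering node, then $f\odot f\in\mathfrak g$ for all $f\in M$.*

*Proof.* Identify $M$ with $\mathbb C$ through $\xi$, so that $e^{tA}$ acts as $e^{i\omega t}$.

In case (I), $K_{2\omega}$ vanishes on $M^\perp$ and is a nonzero antilinear map on $M$. Conjugation by $e^{tA}$ multiplies it by $e^{2i\omega t}$. So $\mathfrak g$ contains all antilinear maps of $M$, extended by zero. These are the symmetric trace-free maps. They generate $\mathfrak{sl}(M)$, which contains $f\odot f$.

In case (II), define $M'\cong\mathbb C$ from $\varphi'$ in the same way. Consider the operators $K$ that map $M$ into $M'$ and $M'$ into $M$, vanish on $(M\oplus M')^\perp$, and have $AK$ symmetric. Such an operator is determined by its block $M\to M'$. Both $K_{\omega'-\omega}$ and $K_{\omega'+\omega}$ are of this kind. Their blocks are nonzero, the first complex linear and the second antilinear. Conjugation by $e^{tA}$ multiplies these blocks by $e^{i(\omega'\mp\omega)t}$.

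So $\mathfrak g$ contains all operators of this kind, in particular $f\odot g$ for $f\in M$ and $g\in M'$. Now apply (8) with $g,g'\in M'$ and $\Omega(g,g')\ne0$. □

## 5. The reachable set

We keep the lengths from Proposition 4.2 and write $P_j$ for the indicator of the pipe $e_j$.

**Lemma 5.1.** *Assume* (i). *If a closed subspace $W\subset Z$ contains $M$ and is invariant under the groups* (6), *then $W=Z$.*

*Proof.* We complexify $W$. If $z\in W\cap D$, then $aAz\in W$ for all $a$ near $(1,\dots,1)$, and so $P_jAz\in W$ for all $j$. In particular $P_j\varphi\in W$. Since $e^{tA}z-z=A\int_0^te^{sA}z\,ds$, we also obtain
$$
z\in W,\quad z=P_jz,\quad k\ne j\qquad\Longrightarrow\qquad P_ke^{tA}z\in W. \tag{13}
$$
Call a bond $b$ *full* if $W$ contains every state whose only nonzero Riemann invariant is $r_b$. We show that all bonds are full.

*One bond is full.* On each bond, $\varphi$ has the form $\xi_be^{-i\omega x}$. There is a bond $b$ with $\xi_b\ne0$ whose end node $v$ carries a pipe $e_k$ that meets the pipe $e_j$ of $b$ only in $v$. Indeed, take any bond with $\xi_b\ne0$, say from $v'$ to $v$. If all pipes at $v$ lead to $v'$, then by the orthogonality of $S$ some bond from $v$ to $v'$ has nonzero amplitude. Since $G$ is connected and $|V|\ge3$, this bond has the required property.

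Let $b'$ be the bond leaving $v$ along $e_k$, and let $0<t\le\ell_{\min}=\min_i\ell_i$. Then $P_ke^{tA}P_j\varphi$ is a nonzero multiple of $e^{-i\omega x}\mathbf 1_{(0,t)}$ on $b'$ and vanishes on all other bonds. These functions lie in $W$ by (13), and their span is dense in $L^2(0,\ell_{\min})$. Translating along $b'$ with $e^{tA}$ shows that $b'$ is full.

*Fullness spreads.* Let $b$ be full, and let $z$ be a short pulse at the end of $b$. For a suitable small $t$, the state $e^{tA}z$ is a sum of copies of the pulse on the bonds $b'$, with coefficients $S_{b'b}$. By (13), each summand on another pipe lies in $W$. By subtraction, so does the reflected one. Thus $b'$ is full whenever $S_{b'b}\ne0$.

So $S$ preserves the coordinate subspace of the full bonds. Being orthogonal, it also preserves the complementary one. Consequently, if $S_{b'b}\neq0$, then $b$ is full if and only if $b'$ is full.

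The nonzero entries of $S$ link all bonds that start or end at a given scattering node. For degree at least three this follows from the positive transmission entries. For degree two, all four entries are nonzero. Furthermore, if the two bonds of a pipe are linked, then the transmission entries link them to both bonds of each adjacent pipe. Since $G$ is connected, all bonds are linked, and so all are full. □

**Proposition 5.2.** *Assume* (i). *Then $f\odot g\in\mathfrak g$ for all $f,g\in D$.*

*Proof.* The set $\mathcal T=\{f\in D:f\odot f\in\mathfrak g\}$ is closed in $D$ and contains $M$. By (7), it is invariant under the groups (6), and it contains the span of any $f,g\in\mathcal T$ with $\Omega(f,g)\neq0$. By Zorn's lemma there is a maximal linear subspace $W$ with $M\subset W\subset\mathcal T$. It is closed in $D$. We claim that
$$
g\in\mathcal T,\quad\Omega(g,W)\ne\{0\}\qquad\Longrightarrow\qquad g\in W. \tag{14}
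$$
Indeed, the $f\in W$ with $\Omega(g,f)\ne0$ are dense in $W$, and $f+\mathbb Rg\subset\mathcal T$ for each of them. So $W+\mathbb Rg\subset\mathcal T$, and maximality gives (14).

Let $U_t=e^{taA}$ be as in (6), and let $f,f'\in W$ with $\Omega(f,f')\neq0$. The set of $t$ with $U_tf,U_tf'\in W$ is closed and contains $0$. It is also open by (14), because $\Omega(U_sf,U_tf')$ and $\Omega(U_sf',U_tf)$ are nonzero for $s$ near $t$. Hence it is $\mathbb R$. The vectors $f\in W$ that have such a partner $f'$ are dense in $W$, since $\Omega\neq0$ on $M$. So $W$ is invariant under the groups (6).

By Lemma 5.1, $W$ is dense in $Z$. A dense subspace that lies in the domain of a generator and is invariant under its semigroup is a core [13, Proposition II.1.7]. Thus $W=D$, and polarization finishes the proof. □

The operators constructed so far preserve $\Omega$. This constraint disappears in the closure, because $\Omega$ is unbounded on $Z$. The device is to store information in a small vector of high frequency and to read it out again.

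*Proof of Theorem 2.1.* (i)$\Rightarrow$(iii). Let $f,g\in D$, let $\mathcal Z\subset Z$ be finite, and let $\eta>0$. Choose a real finite combination $d$ of eigenvectors with frequencies $|\lambda|\ge\eta^{-2}$ such that $\|d\|=\eta$ and
$$
\langle Ad,y\rangle=\langle A^2d,y\rangle=0\qquad\text{for all }y\in\mathcal Z\cup\{f,g\}.
$$
This is possible because there are only finitely many linear conditions. Put $d'=-Ad/\|Ad\|^2$. Then $\|d'\|\le\eta$ and $\Omega(d',d)=1$. Moreover, $\Omega(d,y)=\Omega(d',y)=0$ for all the above $y$.

By Proposition 5.2, the operators $I+f\odot d$ and $I+g\odot d'$ belong to $\overline{\mathcal U}$. For $z\in\mathcal Z$,
$$
(I+g\odot d')(I+f\odot d)z=z+\Omega(f,z)\,g+\Omega(f,z)\,d+\Omega(g,z)\,d' .
$$
The last two terms are $O(\eta)$. Hence $I+\langle Af,\cdot\rangle g\in\overline{\mathcal U}$. Since $AD=N^\perp$ and $D$ is dense in $Z$,
$$
I+\langle h,\cdot\rangle\,g\in\overline{\mathcal U}\qquad\text{for all }h\in N^\perp,\ g\in Z. \tag{15}
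$$

Now let $B\in L(Z)$ fix $N$ pointwise. It suffices to approximate $B$ on vectors $z_1,\dots,z_k$ that are linearly independent modulo $N$. Choose $y_i$ arbitrarily close to $Bz_i$ such that all $2k$ vectors $z_i,y_i$ are independent modulo $N$. Choose $h_i\in N^\perp$ with $\langle h_i,z_i\rangle=1$ and orthogonal to the other $2k-1$ vectors. The product of the operators $I+\langle h_i,\cdot\rangle(y_i-z_i)$ lies in $\overline{\mathcal U}$ by (15) and maps each $z_i$ to $y_i$.

(iii)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(i). If there is no scattering node, then $S$ is a permutation matrix, and (5) preserves $\|z\|_\infty$. So the orbit of a bounded state is not dense. If $|V|=2$, orient all pipes in the same way. The states with $p^j(\ell_j-x)=p^j(x)$ and $u^j(\ell_j-x)=-u^j(x)$ for all $j$ form a proper closed subspace. It is invariant under every $e^{taA}$ and is not contained in $N$. □

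From now on we return to the original lengths.

*Proof of Corollary 2.2.* Theorem 2.1 with $\kappa=2$ gives a signal with speeds in $\{1,2\}$ and some duration $T_0$ that steers $z_0$ to distance less than $\eta$ from $z_1$. For $\kappa\ge2$, multiply its speeds by $\kappa/2$ and divide all times by $\kappa/2$. The final state is unchanged, the speeds lie in $[1,\kappa]$, and the duration is $2T_0\bar\varepsilon$. By Lemma 3.1, a switching signal of the same duration also achieves distance less than $\eta$. Afterwards use the group $e^{t\kappa A}$, which is unitary and fixes $N$. □

## 6. The model with friction

Without switching, the energy $\langle a^{-1}z,z\rangle$ is constant for (3) and nonincreasing for (2). We first show that switching can make it grow at an exponential rate in (3).

**Lemma 6.1.** *Suppose that there is a scattering node. Then there are $T_0>0$ and a nonzero complex state $y_*$ with the following property. For every $z\in Z$, some switching signal of duration at most $T_0$ has an evolution operator $U$ with $|\langle Uz,y_*\rangle|\ge2|\langle z,y_*\rangle|$.*

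*Proof.* Lemma 4.3 gives $f\in D\setminus N$ with $I+h\,f\odot f\in\overline{\mathcal U}$ for all real $h$. Choose a frequency $\lambda\neq0$ with $\Pi f\ne0$, where $\Pi=\Pi_\lambda$. Then
$$
\operatorname{tr}\Pi(I+h\,f\odot f)=\operatorname{rank}\Pi-2ih\lambda\|\Pi f\|^2 .
$$
The map $U\mapsto\operatorname{tr}\Pi U$ is strongly continuous. Taking $h$ large, we find $U_0\in\mathcal U$ with $|\operatorname{tr}\Pi U_0|>2\operatorname{rank}\Pi$. So $\Pi U_0$ has an eigenvalue of modulus greater than $2$.

Since $\lambda$ is isolated, the compact operators
$$
Q_\tau=\frac1\tau\int_0^\tau e^{-i\lambda t}e^{tA}\,dt
$$
converge to $\Pi$ in norm as $\tau\to\infty$. For large $\tau$, the operator $Q_\tau U_0$ therefore has an eigenvalue $\xi$ with $|\xi|>2$. A corresponding eigenvector $y_*$ of its adjoint satisfies $\langle Q_\tau U_0z,y_*\rangle=\xi\langle z,y_*\rangle$ for all $z$. The left-hand side is an average of the numbers $e^{-i\lambda t}\langle e^{tA}U_0z,y_*\rangle$. So $U=e^{tA}U_0$ has the required property for some $t\in[0,\tau]$. □

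Let $U(t,s)$ be the evolution operators of (3) for a given signal. By (5), they are bounded for $\|\cdot\|_\infty$, uniformly over all signals when $t-s$ is bounded. A *mild solution* of (2) is a function $z\in C([0,T],Z)$ with $\sup_t\|z(t)\|_\infty<1$ and
$$
z(t)=U(t,0)z(0)+\int_0^tU(t,s)\,a(s)F(z(s))\,ds. \tag{16}
$$
On each $\|\cdot\|_\infty$-ball about zero of radius less than one,
$$
\|F(z)-F(y)\|_\infty\le C\,(\|z\|_\infty+\|y\|_\infty)\,\|z-y\|_\infty . \tag{17}
$$
Hence mild solutions exist locally, are unique, and can be continued as long as they stay in such a ball.

*Proof of Theorem 2.3.* (a) In the variables $r_\pm=p\pm u$, the friction term is $k\,(r_\mp-r_\pm)$ with
$$
k=\frac{a\,c\theta\,|u|}{2(1+p)}\ge0 .
$$
On a compact interval of existence choose a constant $K\ge k$. Write the friction term as $-Kr_\pm+\big[(K-k)r_\pm+kr_\mp\big]$. The bracket is bounded by $K\|z\|_\infty$, and $U(t,s)$ preserves $\|\cdot\|_\infty$. Therefore
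$$
\|z(t)\|_\infty\le e^{-Kt}\|z(0)\|_\infty+\int_0^tKe^{-K(t-s)}\|z(s)\|_\infty\,ds .
$$
Gronwall's lemma gives the stated bound, and with it global existence.

(b) We adapt the classical argument for linearized instability [15, Section 5.1] to switching signals. Let $\Gamma(t)$ be the supremum, over all signals, of the operator norm of $U(t,0)$ for $\|\cdot\|_\infty$. This function is submultiplicative and locally bounded. Take a bounded state $z$ with $\langle z,y_*\rangle\ne0$, apply Lemma 6.1 $k$ times, and fill up the time to $kT_0$ with the unitary group $e^{tA}$. This gives $\Gamma(kT_0)\ge c_02^k$ with $c_0>0$. So $\mu=\lim t^{-1}\log\Gamma(t)$ is positive, and
$$
e^{\mu t}\le\Gamma(t)\le Ce^{5\mu t/4}.
$$

Put $T=(4/\mu)\log(1/\delta)$. Choose a signal and a state $y$ with $\|y\|_\infty\le1$ and $\|U(T,0)y\|_\infty>\frac12e^{\mu T}$. Since $\|\cdot\|_\infty$ is lower semicontinuous on $Z$, we may take $y$ smooth and supported away from the nodes.

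Choose $T'\in[0,T]$ at which $e^{-3\mu t/4}\|U(t,0)y\|_\infty$ is at least half of its supremum over $[0,T]$. Then $m=\|U(T',0)y\|_\infty\ge\frac14e^{\mu T/4}=1/(4\delta)$. For $\gamma\le1/10$ put $z(0)=2\gamma y/m$, so that $\|z(0)\|_\infty\le\delta$. With $\phi(t)=e^{-3\mu(T'-t)/4}$, we have
$$
\|U(T',0)z(0)\|_\infty=2\gamma,\qquad\|U(t,0)z(0)\|_\infty\le4\gamma\phi(t)\quad(0\le t\le T').
$$

Consider (16) on the set of functions with $\|z(t)\|_\infty\le5\gamma\phi(t)$ on $[0,T']$. By (17), the integral term is bounded by
$$
C\gamma^2\int_0^te^{5\mu(t-s)/4}\phi(s)^2\,ds\le C'\gamma^2\phi(t)^2 .
$$
The same estimate shows that its Lipschitz constant for the norm $\sup_t\|z(t)\|_\infty/\phi(t)$ is at most $C''\gamma$. The constants do not depend on $\delta$ or on the signal. For a sufficiently small fixed $\gamma$, the contraction principle therefore gives a solution in this set, and
$$
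\|z(T')\|_\infty\ge2\gamma-C'\gamma^2\ge\gamma .
$$

(c) By Theorem 2.1, choose a signal with $\|U(T,0)z_0-z_1\|<\eta/2$. For this signal and small $\delta$, (16) and (17) give a solution on $[0,T]$ with $\|z(T)-\delta U(T,0)z_0\|_\infty=O(\delta^2)$. □

## 7. Conclusion

On a network with at least three nodes and a branching or an active compressor, the model switching of [21], linearized at rest, can approximate every linear change of the state that fixes the stationary states. In particular, once the initial state is not stationary, switching can set the perturbation of the total mass to any value, up to an arbitrarily small error, although no gas enters or leaves. By Corollary 2.2, the behaviour as $\bar\varepsilon\to0$ is not determined by knowing the selected models outside a short time interval. With friction, a branching or an active compressor is exactly what makes the rest state unstable in the maximum norm under arbitrary switching.

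These results describe what the admissible signals can do. They do not say that the optimal signals in [21], whose cost penalizes both the error and the number of switches, behave in this way. They also concern the equations (1), and not the freezing of pipes used in the numerical implementation. They do show that, for (3), any estimate of the model error that is uniform in time, or uniform in $\bar\varepsilon$, has to restrict the switching signal.

We have not estimated the number of switches needed to reach a given target. Reachability at a fixed amplitude with friction remains open, as does the behaviour near stationary states with nonzero flow, where friction acts at first order.
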